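# A short proof of the van Hoesel–Wagelmans theorems on postoptimality analysis of 0/1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a 0/1 program with positive rational costs for which a minimal feasible solution can be found in polynomial time. Van Hoesel and Wagelmans showed that the program is polynomially solvable if one can compute in polynomial time, for every positive cost vector and every optimal solution, how far each single cost coefficient may decrease before that solution ceases to be optimal. They showed the same for increases. We prove both theorems by one short argument. After $2^{-i}$ has been added to the $i$th integer cost, the binary digits of a single allowable change reveal the next optimal solution. For a program with $n$ variables, at most $n$ allowable changes have to be computed, whereas the original proof computes $O(n^2)$.

*Keywords:* Postoptimality analysis; Tolerances; Computational complexity

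## 0. Introduction

In linear programming, the range over which a cost coefficient may vary without disturbing an optimal basis is a cheap byproduct of the simplex method. For 0/1 programs the situation is different. The largest decrease and increase of one coefficient under which a given solution stays optimal are called its lower and upper *tolerances*. Van Hoesel and Wagelmans [7, Theorems 1 and 2] proved that, for positive costs, a polynomial algorithm for either kind of tolerance yields a polynomial algorithm for the program itself, provided that a minimal feasible solution can be found in polynomial time. As reported in [7], Ramaswamy and Chakravarti [5] independently obtained similar results for costs of arbitrary sign. Schulz [6] later included sensitivity analysis in a list of fifteen polynomially equivalent problems on 0/1 polytopes.

The proof in [7] starts from artificial costs for which a known solution is optimal, and restores the true costs one at a time. Its difficulty lies in finding a new optimal solution after each change. Four lemmas are devoted to this. They move to a point where solutions tie, and then determine a new solution coordinate by coordinate, with a further tolerance computation and possibly a further cost change for each coordinate.

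In this paper we keep the outer scheme of [7] and remove the inner search. If a change destroys the optimality of a solution, then its old value plus the tolerance is the value, under the old costs, of the new optimal solution. We choose the costs so that the value of every solution displays that solution in binary. Reoptimization then consists of one tolerance computation and one addition. The same lemma and the same starting vector serve for decreases and for increases.

Both ingredients are well known. The expression of a tolerance as a difference of two optimal values is standard; see Libura [3] and Jäger and Turkensteen [1]. Encoding a solution in its value by powers of two is a classical device, used for instance by Krentel [2]. The passage from optimal values to optimal solutions is studied for general integer programs by Orlin et al. [4]. Our contribution is to combine the two ingredients within the scheme of [7]. We did not have access to the full texts of [4–6], so our comparison of proofs is with [7]. No result from the literature is used below.

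Section 1 contains the two theorems and their complete proofs. Section 2 shows that a deterministic method which uses one kind of tolerance as a black box cannot, in the worst case, do with fewer tolerance computations. Some concluding remarks follow in Section 3.

## 1. Postoptimality analysis and optimization

We study the problem

$$
\begin{array}{ll}
\min & cx=\sum_{i=1}^n c_ix_i\\
\text{s.t.} & x\in X\subset\{0,1\}^n,
\end{array}
\tag{P}
$$

where $c\in\mathbb Q_+^n$ is a vector of positive rationals and $X$ does not depend on $c$. Running times refer to the size of the instance, with numbers written in binary. A solution $x\in X$ is *minimal* if no other $y\in X$ satisfies $y\leqslant x$.

Let $e_j$ be the $j$th unit vector. If $x$ is optimal for $d\in\mathbb Q_+^n$, its tolerances are

$$
\begin{aligned}
l_j&=\sup\{\theta : 0\leqslant\theta<d_j,\ x\text{ is optimal for }d-\theta e_j\},\\
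u_j&=\sup\{\theta : \theta\geqslant 0,\ x\text{ is optimal for }d+\theta e_j\}.
\end{aligned}
$$

As in [7], we have $l_j=d_j$ if no permitted decrease affects the optimality of $x$, and $u_j=\infty$ if no increase does. We begin with decreases.

**Theorem 1** (van Hoesel and Wagelmans [7]). *Suppose that there are polynomial algorithms for the following two tasks:*

(a) *finding a minimal solution $x\in X$;*

(b) *computing $l_1,\dots,l_n$, given any $d\in\mathbb Q_+^n$ and any solution that is optimal for $d$.*

*Then* (P) *can be solved in polynomial time for every $c\in\mathbb Q_+^n$.*

For example, every tour in a complete graph is minimal. Hence the lower tolerances of optimal traveling salesman tours cannot be computed in polynomial time unless $\mathscr P=\mathscr{NP}$.

We need one lemma, which covers changes in both directions.

**Lemma 1.** *Let $x$ be optimal for $d\in\mathbb Q_+^n$, and let $d'\in\mathbb Q_+^n$ arise from $d$ by decreasing or increasing $d_j$ by $\delta\geqslant0$. Let $t=l_j$ for a decrease and $t=u_j$ for an increase.*

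(i) *If $\delta\leqslant t$, then $x$ is optimal for $d'$.*

(ii) *If $\delta>t$, then every solution $y$ that is optimal for $d'$ satisfies $dy=dx+t$.*

**Proof.** Call $z\in X$ a *rival* if the change favors it over $x$, that is, if $z_j>x_j$ for a decrease, or $z_j<x_j$ for an increase. Moving $d_j$ by $\theta$ in the given direction lowers the gap $dz-dx$ of every rival by exactly $\theta$, and lowers no other gap. So $x$ stays optimal precisely when $\theta\leqslant g$, where $g$ is the least initial gap of a rival ($g=\infty$ if there is none). Thus $t=\min\{g,d_j\}$ for a decrease and $t=g$ for an increase, which gives (i).

If $\delta>t$, then $t=g$, because a decrease has $\delta<d_j$. Hence $x$ is not optimal for $d'$, and $y$ must be a rival. All rivals have gained equally, so $y$ is one with the least initial gap. Therefore $dy-dx=g=t$. □

**Proof of Theorem 1.** For an integer vector $a$, define $\hat a$ by $\hat a_i=a_i+2^{-i}$. For every $y\in\{0,1\}^n$ we have

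$$
\hat a y=ay+(0.y_1y_2\ldots y_n)_2. \tag{1}
$$

In words, the integer part of $\hat ay$ is $ay$, and the binary digits after the point are $y$ itself.

After multiplying by a common denominator, we may assume that $c$ is integral. Find a minimal solution $x$, let $M=cx+1$, and put

$$
a_i=\begin{cases}c_i&\text{if }x_i=1,\\ Mc_i&\text{if }x_i=0.\end{cases} \tag{2}
$$

Then $c\leqslant a\leqslant Mc$. Moreover, $x$ is optimal for $\hat a$. Indeed, $\hat ax<M$ by (1), while by minimality every other feasible solution has a 1 where $x$ has a 0, and so costs more than $M$.

Now perform the following steps for $j=1,\dots,n$.

1. Compute the tolerance $l_j$ of $x$ with respect to $\hat a$.
2. If $a_j-c_j>l_j$, replace $x$ by the first $n$ binary digits after the point of $\hat ax+l_j$.
3. Set $a_j:=c_j$.

Each round ends with $x$ optimal for the new $\hat a$. If step 2 does nothing, this is Lemma 1(i). Otherwise, let $y$ be optimal for the new $\hat a$. By Lemma 1(ii), the number $\hat ax+l_j$ in step 2 is the value of $y$ under the old $\hat a$. By (1), the digits read off are $y$.

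At the end, $\hat cx\leqslant\hat cy$ for all $y\in X$. Taking integer parts gives $cx\leqslant cy$, so $x$ solves (P). There are $n$ rounds, and every cost coefficient used is a positive multiple of $2^{-n}$ smaller than $M\max_i c_i+1$. The running time is therefore polynomial. □

We turn to increases.

**Theorem 2** (van Hoesel and Wagelmans [7]). *Theorem 1 remains true if $l_1,\dots,l_n$ are replaced by $u_1,\dots,u_n$ in task* (b).

**Proof.** Start from the same $x$ and $a$, and move up to $Mc$ instead of down to $c$. In round $j$, compute $u_j$. If $Mc_j-a_j>u_j$, replace $x$ by the first $n$ binary digits after the point of $\hat ax+u_j$. Then set $a_j:=Mc_j$. By Lemma 1 and (1), each round again ends with $x$ optimal for $\hat a$. Taking integer parts shows that the final $x$ is optimal for $Mc$, and hence for $c$. The bounds on the number of rounds and on the coefficients are unchanged. □

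**Remark 1.** As an illustration, let $X=\{110,101,011\}$ and $c=(3,2,1)$, and start from $x=110$. Then $M=6$ and $\hat a=(3.5,\,2.25,\,6.125)$. Only the third coefficient has to be decreased, by $5$. Its tolerance is $l_3=2.625<5$, and

$$
\hat ax+l_3=5.75+2.625=8.375=(1000.011)_2 .
$$

The digits after the point give the optimal solution $011$.

**Remark 2.** Suppose that costs may have any sign, as in [5], and that both tolerances can be computed, with decreases no longer bounded by $d_j$. Then any feasible solution $x$ can replace the minimal one. It is optimal for $\hat a$ when $a_i=1-2x_i$, and each $a_j$ can be moved up or down to $c_j$ as above. Lemma 1 holds with $t=g$ in both directions, and (1) holds for integers of any sign.

## 2. The number of tolerance computations

Rounds in which $a_j$ does not change can be skipped. By (2), Theorem 1 therefore needs at most one tolerance for each 0 of the starting solution, and Theorem 2 at most one for each 1. These counts are best possible in the following sense.

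**Proposition 1.** *Let $x\in\{0,1\}^n$ contain both a 0 and a 1, and let $c_i=1+x_i$. Consider a deterministic algorithm that solves* (P) *for this $c$ and every $X$ in which $x$ is a minimal solution. Suppose that it obtains further information on $X$ only by requesting single tolerances of optimal solutions. If it requests only lower tolerances, then on $X=\{x\}$ it makes at least as many requests as $x$ has zeros. If it requests only upper tolerances, it makes at least as many as $x$ has ones.*

**Proof.** On $X=\{x\}$, the answers are always $l_j=d_j$ or $u_j=\infty$. In the first case, suppose that some index $k$ with $x_k=0$ is never requested, and put $y=e_k$. In the second case, suppose that some $k$ with $x_k=1$ is never requested, and put $y=x-e_k+e_m$, where $x_m=0$.

In the set $\{x,y\}$, the solution $x$ is minimal and has no rival for any index $j\neq k$ in the direction considered. By induction, the algorithm makes the same requests on this set as on $\{x\}$ and receives the same answers. So it returns $x$, although $cy<cx$, a contradiction. □

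## 3. Concluding remarks

The proof given here uses the numerical value of a tolerance to obtain all $n$ coordinates of a solution at once. This is what makes the inner search of [7] unnecessary.

The price is that each cost coefficient carries $n$ additional binary digits. This does not restrict Theorems 1 and 2, whose hypotheses concern all positive rational cost vectors. It does mean that our reduction would not be polynomial if the tolerance algorithm were only pseudo-polynomial. We have not treated the further results of [7] on approximate tolerances and on $\varepsilon$-optimal solutions.
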